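# Government debt reduction under a convex or concave multiplier profile: optimal speed and an exact stability criterion

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the debt reduction problem of Ceci and Semerari when the fiscal multiplier is a function $\alpha(s)$ of the time elapsed since the intervention. The primary balance $u$ is bounded, the running cost is $Cx^m+ku$, the discount rate is $\lambda$ and the volatility is $\sigma$. We assume that the value is finite, that $\alpha$ settles fast enough at a limit other than one, and that $\alpha$ is convex, is concave, or never crosses one. For $k=0$ we solve this path-dependent problem explicitly. For every $k\ge0$ we find the critical order below which the moments of the optimal debt ratio stay bounded, and the growth rate of all higher moments. If $\alpha$ is convex with limit below one, and the government can make the trend of debt either negative or nonnegative, then some positive moment stays bounded exactly when the present-value multiplier at the rate $\lambda-m^2\sigma^2/2$ is below one. An example with $k=0$ shows that monotonicity cannot replace convexity. For exponentially fading multipliers, under two further parameter restrictions, the optimal feedback rule contains an explicit escape clause.

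## 1. Introduction

A primary surplus lowers public debt, but it also lowers output. A government concerned with the debt-to-GDP ratio must therefore decide whether to consolidate at all and, if so, how fast.

In the stochastic control models of [7, 8, 9, 17, 18], fiscal policy leaves growth unchanged, and the optimal rule is a debt ceiling or a band. Brachetta and Ceci [5] let growth respond to the primary balance $u$, for instance as $g_0-\alpha u$. Ceci and Semerari [11] add a fiscal cost $ku$ and obtain a dichotomy. If $\alpha>1$, the maximal deficit is always optimal. If $0<\alpha<1$, the maximal surplus is optimal above a debt threshold and the maximal deficit below it. In the second case any government with enough fiscal capacity stabilizes its debt, however impatient it is.

A single number $\alpha$ describes an output effect that is immediate and permanent. The debate on self-defeating austerity is largely about effects that change with time. Consolidation may raise the debt ratio on impact and lower it as output recovers [4, 14, 24], while hysteresis may make it harmful in the long run [12, 15]. The timing of consolidation is discussed in [19, 24]. When the multiplier crosses one, the dichotomy does not say which of its values matters. There is a general theory of stochastic control with memory (see [3, 13] for recent work), but to our knowledge the optimal speed and the stability of debt have not been determined in this setting.

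We replace $\alpha$ by a profile $\alpha(s)$ and keep the rest of the model of [11]. Assume that the value is finite and that the profile settles fast enough at a limit other than one (Assumption 2.2). Suppose also that it is convex or concave and crosses one. The decisive quantity is then the *internal rate of return* $z$ of fiscal policy, defined by $\int_0^\infty e^{-zs}(1-\alpha(s))\,ds=0$. Our results are as follows.

1. For $k=0$ the optimal policy is explicit. Whenever the trend
$$\frac{\lambda-z}{m}-\frac{m\sigma^2}{2}$$
is feasible, log debt follows it in the long run. Further fiscal capacity does not change this trend (Theorem 3.3).
2. For every $k\ge0$ and every past policy, the same trend, projected on the feasible range, determines whether debt is stable. It also gives the critical moment and the rate of explosion (Theorem 4.2 and Corollary 4.3). Profiles of any shape that never cross one are covered too, with $z=\infty$.
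3. For an exponentially fading profile and $k>0$, with an interior target balance and a large enough discount rate, consolidation is suspended at every debt level once the output loss exceeds an explicit bound (Theorem 5.1).
4. For a decreasing but nonconvex profile and $k=0$, the optimal policy can cycle forever and the stability criterion can fail (Theorem 6.1).

Several ideas come from other fields. Most rapid approach paths are studied in [23], and internal rates of return determine growth rates in the investment model of [10]. The trend above has the form of the precautionary Euler equation in [6]. Right half-plane zeros such as $z$ are known to limit the performance of linear regulators [21]. Convexity of a kernel excludes oscillating strategies in optimal execution [1], while discounted convex problems can in general have optimal cycles [2]. Section 4 uses drift estimates in the spirit of [20].

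Section 2 sets up the model, and Sections 3 to 6 prove the four results. Section 7 evaluates the formulas and Section 8 concludes. Two lemmas are proved in the Appendix.

## 2. Model Framework and Problem Formulation

Let $W$ be a standard Brownian motion with augmented natural filtration $(\mathcal F_t)$. We write $\mathbb E_t$ and $\mathbb P_t$ for conditioning on $\mathcal F_t$. Fix $r,g_0\in\mathbb R$, $k\ge0$ and $\sigma,\lambda,C,m,U_1,U_2>0$. Put $I=[-U_1,U_2]$ and $U=U_1+U_2$.

**Definition 2.1 (Policies and histories).** A policy is a predictable $I$-valued process $(u_t)_{t\ge0}$, and $\mathcal U$ is the set of policies. A history is a Borel function $h:(-\infty,0)\to I$. We set $u_t=h_t$ for $t<0$.

The *multiplier profile* is a right-continuous function $\alpha$ of bounded variation on $[0,\infty)$. By convention the measure $d\alpha$ has mass $\alpha(0)$ at $0$, and likewise for $dK$ below. The debt ratio solves
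$$dX_t=X_t\big[(r-g_t-u_t)\,dt+\sigma\,dW_t\big],\qquad g_t=g_0-\int_{[0,\infty)}u_{t-s}\,d\alpha(s),\qquad X_0=x>0. \tag{2.1}$$
Thus one unit of surplus lowers log GDP by $\alpha(s)$ after a time $s$. A constant profile gives the linear model of [11]. The government's problem is
$$v_k(x,h)=\inf_{u\in\mathcal U}J_k(u),\qquad J_k(u)=\mathbb E\int_0^\infty e^{-\lambda t}\big(CX_t^m+ku_t\big)\,dt .$$

Set $K=1-\alpha$, $\kappa=K(\infty)$, $a=r-g_0-\sigma^2/2$, and
$$\mu(u)=a-\kappa u,\qquad \delta(u)=\lambda-m\mu(u)-\tfrac12m^2\sigma^2,\qquad \mathcal E_t=e^{m\sigma W_t-m^2\sigma^2t/2}.$$
Under a permanent balance $u$, log debt has trend $\mu(u)$, and the expected discounted cost of debt decays at rate $\delta(u)$. The following assumption holds throughout.

**Assumption 2.2.** (i) $\int(1+s)\,|d\alpha|(s)<\infty$; (ii) $\kappa\ne0$; (iii) $\max_I\delta>0$.

Integrating (2.1) gives
$$\log\frac{X_t}{x}=at+\sigma W_t-\int_0^tK(t-s)u_s\,ds-\int_0^\infty\big(K(t+s)-K(s)\big)h_{-s}\,ds. \tag{2.2}$$
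By (i), the drift of $\log X$ is bounded uniformly in $u$ and $h$, and $K-\kappa$ is integrable. Hence
$$\Big|\log\frac{X_t}{x}-\int_0^t\mu(u_s)\,ds-\sigma W_t\Big|\le c_0:=2U\|K-\kappa\|_{L^1}. \tag{2.3}$$
So $e^{-\lambda t}X_t^m$ is within a factor $e^{\pm mc_0}$ of $x^m\mathcal E_t\exp(-\int_0^t\delta(u_s)ds)$. It follows that (iii) is necessary and sufficient for $v_k<\infty$.

For a policy of finite cost, the marginal benefit of a surplus at time $t$ is
$$S_t=mC\,\mathbb E_t\int_t^\infty e^{-\lambda(s-t)}K(s-t)X_s^m\,ds .$$
We write $\varphi(y)=e^y-1-y\ge0$.

**Proposition 2.3.** *There is an optimal policy $u^*$, unique up to null sets. It satisfies*
$$u_t=U_2\ \text{ on }\{S_t>k\},\qquad u_t=-U_1\ \text{ on }\{S_t<k\},\qquad dt\otimes d\mathbb P\text{-a.e.} \tag{2.4}$$
*Conversely, a policy that satisfies (2.4) and $\mathbb E\int_0^\infty(1+t)e^{-\lambda t}X_t^m\,dt<\infty$ is optimal.*

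*Proof.* The set $\mathcal U$ is bounded, closed and convex in $L^2(e^{-\lambda t}dt\otimes d\mathbb P)$. By (2.2) and Fatou's lemma, $J_k$ is convex and lower semicontinuous, so a minimizer exists.

Two minimizers $u,u'$ give the same $X$, by strict convexity of the exponential. Then $K*(u-u')=0$. The Laplace transform of $K$ does not vanish at small positive arguments, because $\kappa\neq0$. Hence $u=u'$.

Now let $u$ have finite cost, let $u'\in\mathcal U$, and put $D_t=-m\int_0^tK(t-s)(u'_s-u_s)\,ds$. Fubini's theorem gives
$$J_k(u')-J_k(u)=\mathbb E\int_0^\infty e^{-\lambda t}\big[(k-S_t)(u'_t-u_t)+CX_t^m\varphi(D_t)\big]dt .$$
This is valid under the stated integrability condition, which proves sufficiency. It is also valid when $u'=u$ after a deterministic time. In that case, replacing $u'$ by $u+\varepsilon(u'-u)$ makes the last term $O(\varepsilon^2)$, which proves necessity. ∎

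**Remark 2.4 (Restarting).** Given $\mathcal F_t$, the dynamics after $t$ are again (2.1), with initial ratio $X_t$, history $(u_{t+s})_{s<0}$ and Brownian motion $W_{t+\cdot}-W_t$. No policy that agrees with $u^*$ up to $t$ has a smaller conditional remaining cost on an event of positive probability. Otherwise, switching to it on that event would lower $J_k$. Therefore any estimate obtained by comparing $u^*$ with a policy that depends measurably on $(x,h)$ also holds conditionally at time $t$.

Define the *present-value multiplier*
$$A(\theta)=\theta\int_0^\infty e^{-\theta s}\alpha(s)\,ds\quad(\theta>0),\qquad A(\theta)=\alpha(\infty)\quad(\theta\le0).$$
If $u\equiv c$ on the whole real line and $\delta(c)>0$, then
$$S_t=mCX_t^m\,\frac{1-A(\delta(c))}{\delta(c)} . \tag{2.5}$$
In particular, when $h\equiv-U_1$ and $\delta(-U_1)>0$, the permanent maximal deficit is optimal if and only if $A(\delta(-U_1))\ge1$. This is the counterpart, for an arbitrary profile, of the case $\alpha>1$ in [11].

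## 3. The explicit solution without fiscal cost

In Sections 3 to 5 we also impose the following condition.

**Assumption 3.1.** One of two cases holds.

- *Crossing:* $\alpha$ is convex or concave, and $\kappa K(0)<0$.
- *No crossing:* $\kappa K(s)\ge0$ for all $s$.

A bounded convex or concave profile is monotone, so it always falls under one of these cases.

In the crossing case, $K/\kappa$ is concave and rises from a negative value to $1$. The function $A$ moves strictly monotonically from $\alpha(\infty)$ to $\alpha(0)$ on $(0,\infty)$. So there is a unique $z>0$ with $A(z)=1$. Let $\hat u\in\mathbb R$ solve $\delta(\hat u)=z$, and let $\bar u$ be the point of $I$ nearest to $\hat u$. In the no-crossing case, set $z=\infty$ and let $\bar u$ maximize $\delta$ on $I$.

In both cases $\delta(\bar u)>0$, and
$$\bar\mu:=\mu(\bar u)\quad\text{is the projection of}\quad\frac{\lambda-z}{m}-\frac{m\sigma^2}{2}\quad\text{on the interval }\mu(I). \tag{3.1}$$

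The next lemma shows that, in the crossing case, policy acts on debt through one moving average.

**Lemma 3.2.** *In the crossing case,*
$$f(t)=\frac z\kappa\int_0^\infty e^{-zs}K'(t+s)\,ds$$
*is a nonincreasing, absolutely continuous probability density on $[0,\infty)$ with finite mean. Hence $\pi=-f'/f(0)$ is also a probability density. For any policy, the average $M_t=\int_0^\infty f(s)u_{t-s}\,ds$ satisfies*
$$\dot M_t=f(0)\Big(u_t-\int_0^\infty\pi(s)u_{t-s}\,ds\Big), \tag{3.2}$$
$$\log\frac{X_t}{x}=\frac\kappa z(M_t-M_0)+\int_0^t\mu(M_s)\,ds+\sigma W_t. \tag{3.3}$$

The proof is in the Appendix.

We now define a deterministic policy $u^\circ$. In the no-crossing case, $u^\circ\equiv\bar u$. In the crossing case, let $c=U_2$ if $M_0<\hat u$ and $c=-U_1$ otherwise. Let $\tau\in[0,\infty]$ be the first time at which
$$c\int_0^tf(s)\,ds+\int_t^\infty f(s)h_{t-s}\,ds \tag{3.4}$$
equals $\hat u$. Set
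$$u^\circ_t=c\quad(0\le t<\tau),\qquad u_t^\circ=\int_0^\infty\pi(s)u^\circ_{t-s}\,ds\quad(t\ge\tau). \tag{3.5}$$
The renewal equation in (3.5) has a unique $I$-valued solution. Indeed, its Picard map preserves $I$-valued functions and contracts the norm $\sup_{t\ge\tau}e^{-t}|u_t|$. This construction is measurable in $h$.

Let $X^\circ$ and $M^\circ$ be the processes associated with $u^\circ$. Before $\tau$, $M^\circ_t$ is given by (3.4). After $\tau$ it equals $\hat u$, by (3.2). Put $w_t=x^{-m}e^{-\lambda t}\,\mathbb E[(X^\circ_t)^m]$. In the crossing case, (3.3) gives
$$w_t=\exp\Big(\frac{m\kappa}{z}(M^\circ_t-M_0)-\int_0^t\delta(M^\circ_s)\,ds\Big).$$

**Theorem 3.3.** *Let Assumptions 2.2 and 3.1 hold, and let $k=0$. For every $(x,h)$, the optimal policy is $u^\circ$, it converges to $\bar u$, and*
$$v_0(x,h)=Cx^m\int_0^\infty w_t\,dt .$$
*There is a constant $c_1$, independent of $x,h,t$, such that*
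$$\big|\log(X^\circ_t/x)-\bar\mu t-\sigma W_t\big|\le c_1. \tag{3.6}$$
*Moreover, every policy $u$ satisfies, with $D_t=m\log(X_t/X_t^\circ)$,*
$$J_0(u)-J_0(u^\circ)\ge Cx^m\,\mathbb E\int_0^\infty\mathcal E_t\,w_t\,\varphi(D_t)\,dt. \tag{3.7}$$

*Proof.* Since $u^\circ$ is deterministic, $e^{-\lambda t}X_t^m=x^m\mathcal E_tw_te^{D_t}$. The bound (3.6) implies that $w$ decays exponentially, while $|D_t|$ grows at most linearly. So, given (3.6), both optimality and (3.7) follow from
$$\mathbb E\int_0^\infty\mathcal E_tw_tD_t\,dt\ge0. \tag{3.8}$$
In the no-crossing case, (3.6) is (2.3), and $D\ge0$ by (2.2). It remains to treat the crossing case.

*Step 1: the trend.* Before $\tau$, the point $\bar u$ lies between $M_t^\circ$ and $c$. After $\tau$, $M^\circ_t=\hat u=\bar u$. Hence, for all $t$,
$$|M_t^\circ-\bar u|\le U\int_t^\infty f(s)\,ds .$$
The right side is integrable, so (3.3) yields (3.6).

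If $\tau=\infty$, then $M^\circ_t\to c$, and so $c=\bar u$. If $\tau<\infty$, the forcing term of the renewal equation is $t\mapsto\int_0^\infty\pi(t+s)u^\circ_{\tau-s}\,ds$. It is continuous and bounded in modulus by $Uf(t)/f(0)$, hence directly Riemann integrable. The density $\pi$ has finite mean $1/f(0)$. By the key renewal theorem [16, XI.1], $u^\circ$ has a limit. This limit is $\hat u$, because $M^\circ=\hat u$ after $\tau$.

*Step 2: proof of (3.8).* Put
$$\xi=\frac{m\kappa}{z}(M^\circ-\hat u),\qquad \Delta=\frac{m\kappa}{z}(M-M^\circ).$$
By (3.3), $D_t=\Delta_t-z\int_0^t\Delta_s\,ds$. Since $\mathcal E$ is a martingale, the left side of (3.8) equals
$$\mathbb E\int_0^\infty\mathcal E_t\,\Delta_t\,\chi_t\,dt,\qquad\chi_t=w_t-z\int_t^\infty w_s\,ds .$$
We have $\delta(M^\circ)=z(1+\xi)$, so $\dot w=(\dot\xi-z-z\xi)w$. Therefore
$$\chi_t=\int_t^\infty(z\xi_s-\dot\xi_s)\,w_s\,ds ,$$
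which vanishes for $t\ge\tau$.

Suppose $M_0<\hat u$. On $[0,\tau)$ we have $M^\circ<\hat u$. We also have $\dot M^\circ\ge0$ there by (3.2), and $M\le M^\circ$ because $f\ge0$. So $\xi$, $-\dot\xi$ and $\Delta$ all have, weakly, the sign of $-\kappa$. If $M_0>\hat u$, all three have the sign of $\kappa$. If $M_0=\hat u$, then $\tau=0$. In every case $\Delta_t\chi_t\ge0$, which proves (3.8). ∎

If $\hat u$ is interior to $I$, then $\tau$ is bounded uniformly in $h$. After $\tau$, the debt ratio is a geometric Brownian motion and $e^{(z-\lambda)t}X_t^m$ is a martingale. Its trend does not depend on $r$, $g_0$, $U_1$ or $U_2$.

**Remark 3.4 (The cost of a threshold rule).** Take the crossing case with $\kappa>0$ and any $k\ge0$. Fix $h$, and choose $t_0>0$ with $K<0$ on $[0,t_0]$. Consider any rule that applies $U_2$ whenever debt exceeds a fixed threshold. As $x\to\infty$, it applies $U_2$ throughout $[0,t_0]$ with probability tending to one. By (2.2) and Fatou's lemma, its cost satisfies
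$$\liminf_{x\to\infty}x^{-m}J_k\ge c'e^{c''U_2},$$
with $c',c''>0$ independent of $U_2$. In contrast, $|v_k-v_0|\le kU/\lambda$ gives $x^{-m}v_k\to v_0(1,h)$, which is nonincreasing in $U_2$. Threshold rules can thus be suboptimal by an arbitrarily large factor.

## 4. Long-run behavior of the optimal debt ratio

Now let $k\ge0$ be arbitrary, and let $X$ be the optimal debt ratio. Put $\mu_1=\mu(-U_1)$. The average drift over a window,
$$B_{t,T}=\frac1T\Big(\log\frac{X_{t+T}}{X_t}-\sigma(W_{t+T}-W_t)\Big),$$
is bounded by a constant. The next lemma identifies it at high and at low debt, uniformly in the history.

**Lemma 4.1.** *For each $\varepsilon>0$ there is $T>0$ with the following property. For each $\eta>0$ there is $L>0$ such that, for all $t\ge0$, almost surely,*
$$\mathbb P_t\big(|B_{t,T}-\bar\mu|>\varepsilon\big)\le\eta\quad\text{on }\{\log X_t\ge L\},$$
*and, if $k>0$,*
$$\mathbb P_t\big(|B_{t,T}-\mu_1|>\varepsilon\big)\le\eta\quad\text{on }\{\log X_t\le -L\}.$$

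The proof is in the Appendix. Our main result follows.

**Theorem 4.2.** *Let Assumptions 2.2 and 3.1 hold. Let $k\ge0$, $x>0$ and $h$ be arbitrary. With $\bar\mu$ as in (3.1), set $\psi(p)=p\bar\mu+\frac12p^2\sigma^2$.*

*(i) Let $p>0$. If $\psi(p)<0$, then $\sup_t\mathbb E[X_t^p]<\infty$. If $\psi(p)>0$, then*
$$\lim_{t\to\infty}\frac1t\log\mathbb E[X_t^p]=\psi(p).$$

*(ii) Suppose $\bar\mu>0$, and either $k=0$ or $\mu_1>0$. Then $t^{-1}\log X_t\to\bar\mu$ almost surely. The condition $\mu_1>0$ is automatic here when $\kappa>0$.*

*(iii) Suppose $k>0$ and $\mu_1<0<\bar\mu$. Then $t^{-1}\log X_t$ converges almost surely to $\bar\mu$ or to $\mu_1$, and each limit has positive probability.*

*Proof.* Fix $p\ne0$ and $\varepsilon>0$, and take $T$ from Lemma 4.1. Put $Y_n=\log X_{nT}$ and $\ell_\pm=\exp\{(\psi(p)\pm2|p|\varepsilon)T\}$. We have
$$Y_{n+1}-Y_n=TB_{nT,T}+\sigma(W_{(n+1)T}-W_{nT}).$$
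By the Cauchy–Schwarz inequality, the exceptional event of the lemma contributes $O(\sqrt\eta)$ to any fixed conditional exponential moment of this increment. Taking $\eta$ small, we obtain $L$ such that
$$\ell_-\le\mathbb E_{nT}\big[e^{p(Y_{n+1}-Y_n)}\big]\le\ell_+\qquad\text{on }\{Y_n\ge L\}. \tag{4.1}$$
The middle term is bounded by a constant everywhere.

Since the drift is bounded, $\mathbb E[X_t^p]$ is comparable to $\mathbb E[e^{pY_n}]$ for $t\in[nT,(n+1)T]$. Also, the oscillation of $\log X$ on this interval is almost surely $o(n)$. It therefore suffices to argue on the grid.

*Moments.* Let $p>0$. From (4.1),
$$\mathbb E[e^{pY_{n+1}}]\le\ell_+\,\mathbb E[e^{pY_n}]+\text{const}.$$
If $\psi(p)<0$, choose $\varepsilon$ with $\ell_+<1$, and the moments are bounded. If $\psi(p)>0$, their upper growth rate is at most $\psi(p)+2p\varepsilon$.

For the lower bound, take $\varepsilon$ so small that $\ell_->1$. By (4.1), $\mathbb E_{nT}[e^{pY_{n+1}}]\ge\ell_-(e^{pY_n}-e^{pL})$ everywhere. With $c_*=\ell_-e^{pL}/(\ell_--1)$, this reads
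$$\mathbb E_{nT}\big[e^{pY_{n+1}}-c_*\big]\ge\ell_-\big(e^{pY_n}-c_*\big).$$
Jensen's inequality gives
$$\mathbb E\big[(e^{pY_n}-c_*)^+\big]\ge\ell_-^{\,n-1}\,\mathbb E\big[(e^{pY_1}-c_*)^+\big].$$
The last expectation is positive, because $Y_1$ is unbounded above. Letting $\varepsilon\downarrow0$ proves (i).

*Paths.* Let $\bar\mu>0$. For $k=0$ use (3.6), so assume $k>0$. Define
$$G=\Big\{\liminf_{t\to\infty}t^{-1}\log X_t>0\Big\}.$$
Choose $p<0$ with $\psi(p)<0$, and any $\varepsilon$ small enough that $\ell_+<1$. Fix $j$ and let $\nu=\inf\{n\ge j:Y_n<L\}$. By (4.1),
$$\ell_+^{-(n\wedge\nu-j)}\,e^{pY_{n\wedge\nu}},\qquad n\ge j,$$
is a positive supermartingale. Hence $\mathbb P_{jT}(\nu<\infty)\le e^p<1$ on $\{Y_j\ge L+1\}$. Its paths are bounded, so $G$ holds almost surely on $\{\nu=\infty\}$.

For each $N$, the conditional probability of moving from $\{Y_j\ge-N\}$ to $\{Y_{j+1}\ge L+1\}$ is bounded below by a positive constant. So $\mathbb P_{jT}(G)$ is bounded away from zero on $\{Y_j\ge-N\}$, uniformly in $j$. In particular $\mathbb P(G)>0$. By Lévy's zero–one law, $Y_n\to-\infty$ almost surely on $G^c$.

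The strong law for bounded martingale differences, together with $W_t/t\to0$, gives
$$\frac{Y_n}{nT}-\frac1n\sum_{j<n}\mathbb E_{jT}[B_{jT,T}]\to0\quad\text{a.s.}$$
By Lemma 4.1, the summands are eventually within $2\varepsilon$ of $\bar\mu$ on $G$, and within $2\varepsilon$ of $\mu_1$ on $G^c$. Letting $\varepsilon\downarrow0$ along a sequence, we find that $t^{-1}\log X_t$ tends to $\bar\mu$ on $G$ and to $\mu_1$ on $G^c$.

If $\mu_1>0$, this forces $\mathbb P(G^c)=0$, which proves (ii). If $\mu_1<0$, repeat the supermartingale argument below the level $-L$, with $\mu_1$ in place of $\bar\mu$ and a small $p>0$. It gives $\mathbb P(G^c)>0$, which proves (iii). ∎

Call the debt ratio *stable* if $\sup_t\mathbb E[X_t^p]<\infty$ for some $p>0$.

**Corollary 4.3.** *Under Assumptions 2.2 and 3.1, the optimal debt ratio is stable if and only if $\bar\mu<0$. If $\min_I\mu<0\le\max_I\mu$, this is equivalent to*
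$$\big(1-\alpha(\infty)\big)\Big(1-A\big(\lambda-\tfrac12m^2\sigma^2\big)\Big)>0. \tag{4.2}$$
*In the stable case, let $p^*=-2\bar\mu/\sigma^2$. Moments of order $0<p<p^*$ are bounded, and those of order $p>p^*$ grow exponentially. If moreover the profile crosses one and $\hat u\in I$, then*
$$p^*=m+\frac{2(z-\lambda)}{m\sigma^2}.$$

*Proof.* The statements on $\bar\mu$ and $p^*$ follow from Theorem 4.2(i) and (3.1). If $\min_I\mu<0\le\max_I\mu$, then (3.1) shows that $\bar\mu<0$ exactly when $\lambda-m^2\sigma^2/2<z$. Finally, $\kappa(1-A(\theta))>0$ exactly when $\theta<z$. ∎

The criterion does not involve $k$, the initial debt or past policy. For a fading multiplier that crosses one, a sufficiently impatient government lets debt explode even though it is able to reduce it.

Case (iii) of the theorem requires a multiplier that builds up from below one to above one. It describes a trap. From any initial position, the optimal debt ratio explodes with positive probability, although a permanent maximal deficit would send it to zero.

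## 5. The optimal rule for an exponentially fading multiplier

Let
$$\alpha(s)=\alpha_\infty+(\alpha_0-\alpha_\infty)e^{-\rho s},\qquad\alpha_0>1>\alpha_\infty,\quad\rho>0 .$$
Then $z=\rho\kappa/(\alpha_0-1)$ and $f(s)=\rho e^{-\rho s}$. The transitory loss of log output is $(\alpha_0-\alpha_\infty)M_t/\rho$, so $M$ measures the depth of the recession caused by policy. With the adjusted log debt $Q=\log X-\kappa M/z$, Lemma 3.2 becomes
$$dQ_t=\mu(M_t)\,dt+\sigma\,dW_t,\qquad\dot M_t=\rho(u_t-M_t).$$

**Theorem 5.1.** *For this profile, suppose $k>0$, $-U_1<\hat u<U_2$ and $\delta(-U_1)\ge0$. There is a continuous function $\gamma:\mathbb R\to[-U_1,\hat u]$ such that, $dt\otimes d\mathbb P$-a.e.,*
$$u_t^*=\begin{cases}U_2,&M_t<\gamma(Q_t),\\ M_t,&M_t=\gamma(Q_t),\\ -U_1,&M_t>\gamma(Q_t).\end{cases}$$
*Moreover, $\gamma(q)=-U_1$ for all sufficiently negative $q$, and $\gamma(q)\to\hat u$ as $q\to\infty$. In particular, the maximal deficit is optimal whenever $M_t>\hat u$, however high the debt.*

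*Proof. Step 1: the switching curve.* If $(Q_0,M_0)=(q,y)$, then (2.2) reads
$$\log X_t=q+at+\sigma W_t-\frac y\rho K(t)-\int_0^tK(t-s)u_s\,ds .$$
Use this formula to define the value $V(q,y)$ on all of $\mathbb R^2$. The proof of Proposition 2.3 applies unchanged.

The cost is jointly convex in $(q,y,u)$, so $V$ is convex. It is strictly convex in $y$ because $K(0)\ne0$. At each point, $V$ is touched from above by the cost of the policy optimal there, which is a smooth function of $(q,y)$. Hence $V\in C^1$, with
$$V_q=mR,\qquad\rho V_y=-S_0,\qquad\text{where }R(q,y)=\mathbb E\int_0^\infty e^{-\lambda t}CX_t^m\,dt .$$

Set $\Sigma=k+\rho V_y$. The continuation of $u^*$ after time $t$ is optimal from $(Q_t,M_t)$. To see this, apply Remark 2.4 to the optimal policies of a countable dense set of states. A small change of $(q,y)$ changes $J_k+kU_1/\lambda$ by a factor close to one, uniformly in the policy. Consequently $k-S_t=\Sigma(Q_t,M_t)=:\Sigma_t$, and $R_t:=R(Q_t,M_t)$ is the conditional remaining cost of debt.

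Let $\gamma(q)$ be the unique minimizer of $y\mapsto\rho V(q,y)+ky$ on $I$. It is continuous in $q$. For $y\in I$, we have $\Sigma<0$ if $y<\gamma(q)$ and $\Sigma>0$ if $y>\gamma(q)$. So (2.4) gives the stated rule off the curve.

For the rule on the curve, let $E$ be the set of times at which $M_t=\gamma(Q_t)$ and $\dot M_t$ exists and is nonzero. For each $q$, the set $E\cap\{Q=q\}$ consists of isolated points, so it is countable. The local time $L^q$ of $Q$ is continuous and increases only on $\{Q=q\}$. The occupation formula [22, VI.1] therefore gives
$$\sigma^2\int_0^\infty\mathbf 1_E(t)\,dt=\int_{\mathbb R}\int_0^\infty\mathbf 1_E(t)\,dL_t^q\,dq=0 .$$
Thus $\dot M=0$, that is $u^*=M$, at almost every time spent on the curve.

*Step 2: the limits.* Let $V^0$ be the value for $k=0$. As $q\to\infty$, the function $e^{-mq}(\rho V+ky)$ converges to $\rho V^0(0,y)$ uniformly on $I$. This limit is strictly convex in $y$. By (2.5) and Proposition 2.3, its derivative vanishes at $\hat u$. Hence $\gamma(q)\to\hat u$.

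As $q\to-\infty$, estimate (A.1) of the Appendix shows that $R\to0$ uniformly on $I$. Since $|S_0|\le m\|K\|_\infty R$, we eventually have $\Sigma>0$ on $I$, and then $\gamma(q)=-U_1$.

*Step 3: a bound obtained by delaying the policy.* Start from $(q,y)$ with $y\in I$, and let $\Gamma=\mathbb E\int_0^\infty e^{-\lambda t}u_t^*\,dt$. Consider the policy equal to $y$ on $[0,\varepsilon]$ and to $u^*_{t-\varepsilon}$ afterwards. It holds $M$ at $y$ until time $\varepsilon$, and its debt ratio satisfies
$$\log X^\varepsilon_{t+\varepsilon}=\log X_t+\mu(y)\varepsilon+\sigma(W_{t+\varepsilon}-W_t).$$
The last increment is independent of $X_t$. The cost of this policy is therefore
$$\varepsilon(Cx^m+ky)+e^{-\delta(y)\varepsilon}R+e^{-\lambda\varepsilon}k\Gamma+o(\varepsilon),$$
and it cannot be less than $R+k\Gamma$. Letting $\varepsilon\downarrow0$ and using $\lambda\Gamma\ge-U_1$, we get
$$\delta(y)R\le Cx^m+k(y+U_1).$$
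Now $m\kappa(y+U_1)=\delta(y)-\delta(-U_1)\le\delta(y)$, and $\delta(y)\ge z$ for $y\ge\hat u$. Hence
$$R(q,y)\le\frac{Cx^m}{z}+\frac{k}{m\kappa}\qquad\text{for }\hat u\le y\le U_2. \tag{5.1}$$

*Step 4: the escape clause.* We have $K(t)=\kappa(1-e^{-\rho t})-(\kappa\rho/z)e^{-\rho t}$. Fubini's theorem then gives
$$\Sigma_t=\mathbb E_t\int_t^\infty e^{-(\lambda+\rho)(s-t)}\Theta_s\,ds,\qquad\Theta_s=(\lambda+\rho)k-\rho m\kappa\Big(R_s-\frac{CX_s^m}{z}\Big).$$
By (5.1), $\Theta_s\ge\lambda k$ whenever $M_s\ge\hat u$.

Suppose $\Sigma(q,\hat u)<0$. Start at $(q,\hat u)$, and let $\nu\le\infty$ be the first zero of $\Sigma_t$. Before $\nu$ we have $u^*=U_2$, so $M\ge\hat u$. Apply optional stopping to the uniformly integrable martingale $\mathbb E_t\int_0^\infty e^{-(\lambda+\rho)s}\Theta_s\,ds$. This yields
$$\Sigma(q,\hat u)=\mathbb E\int_0^\nu e^{-(\lambda+\rho)s}\Theta_s\,ds\ge0,$$
a contradiction. So $\Sigma(q,\hat u)\ge0$ for all $q$, and $\gamma\le\hat u$. ∎

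## 6. Convexity cannot be weakened to monotonicity

**Theorem 6.1.** *There exist a nonincreasing profile with $\alpha(0)>1>\alpha(\infty)>0$, a history, and parameters with $k=0$ for which the following holds. Assumption 2.2 is satisfied, $\min_I\mu<0<\max_I\mu$, and (4.2) holds. Nevertheless, the optimal policy alternates periodically between $U_2$ and $-U_1$, and the debt ratio grows exponentially almost surely.*

*Proof.* We first choose the cycle and then build a profile that makes it optimal.

*Step 1: the cycle.* Fix $m,\sigma,C,U_1,U_2>0$, $\vartheta\in(\frac12,1)$ and $\beta=1/14$. Let $u$ be $1$-periodic on $\mathbb R$, equal to $U_2$ on $[0,\vartheta)$ and to $-U_1$ on $[\vartheta,1)$. Denote its mean by $\tilde u$, and set
$$\omega(t)=-m\beta\int_0^t(u_s-\tilde u)\,ds,\qquad\bar e=\int_0^1e^{\omega(t)}dt .$$
The periodic function $\omega$ falls linearly on $[0,\vartheta]$ and rises linearly over the same range on $[\vartheta,1]$. So $e^\omega$ has mean $\bar e$ on each of these intervals.

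For a constant $\eta$, define
$$H(s)=s-\tfrac12+\eta,\qquad\Psi(t)=\int_0^1H(s)e^{\omega(t+s)}\,ds .$$
Integration by parts gives $\Psi'=e^\omega-\bar e$, so $\Psi(0)=\Psi(\vartheta)=\Psi(1)$. Choose $\eta$ to make this common value zero. Then $H$ changes sign on $[0,1]$, so $|\eta|<\frac12$.

The function $\Psi$ is strictly concave on $[0,\vartheta]$ and strictly convex on $[\vartheta,1]$. Hence
$$\Psi>0\ \text{ on }(0,\vartheta),\qquad\Psi<0\ \text{ on }(\vartheta,1). \tag{6.1}$$
For $y\in[0,1]$ we have $\omega(1-(1-\vartheta)y)=\omega(\vartheta y)$. It follows that $\Psi(1-(1-\vartheta)y)=-\frac{1-\vartheta}{\vartheta}\Psi(\vartheta y)$, and so
$$\eta\,\bar e=\int_0^1\Psi=\Big(1-\frac{(1-\vartheta)^2}{\vartheta^2}\Big)\int_0^\vartheta\Psi>0 .$$
Thus $0<\eta<\frac12$.

*Step 2: the profile.* Define numbers $n_0,n_3$ and functions $j_0,j_3$ on $[0,1)$ by
$$n_0+n_3=1,\qquad n_0+e^{-3}n_3=-1,$$
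$$j_0(s)+j_3(s)=6,\qquad j_0(s)+e^{-3}j_3(s)=e^s(1+H(s)).$$
Then $n_0<0<n_3$. Also $j_0,j_3\ge0$, because $6e^{-3}<\frac12\le e^s(1+H(s))\le2e<6$.

Let $dK/\beta$ have masses $n_0$ at $0$ and $n_3$ at $3$, density $j_0$ on $[0,1)$, and density $j_3(\cdot-3)$ on $[3,4)$. Then $K$ is nondecreasing on $[0,\infty)$, with $K(0)<0$ and $\kappa=7\beta=\frac12$.

Modulo $1$, the measure $dK/\beta$ is a unit mass at $0$ plus six times Lebesgue measure. Under $u$, with its own periodic history, we therefore have
$$\log(X_t/x)=\mu(\tilde u)t+\omega(t)/m+\sigma W_t. \tag{6.2}$$

Modulo $1$, the measure $e^{-s}dK(s)/\beta$ is a mass $-1$ at $0$ plus $(1+H(s))\,ds$. This equals $dH+H\,ds$ when $H$ is extended periodically. The equation $dF+F\,ds=0$ has no nonzero periodic solution. Hence
$$\sum_{n\ge0}e^{-(s+n)}K(s+n)=\beta H(s),\qquad0\le s<1. \tag{6.3}$$

*Step 3: optimality.* For a small $\varepsilon>0$, choose $r-g_0$ so that $\mu(\tilde u)=\varepsilon$. Put $\lambda=1+m\varepsilon+m^2\sigma^2/2$, so that $\delta(\tilde u)=1$. By (6.2) and (6.3),
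$$S_t=mC\beta\,X_t^m\,e^{-\omega(t)}\,\Psi(t).$$
By (6.1) and Proposition 2.3, $u$ is optimal. By (6.2), $t^{-1}\log X_t\to\varepsilon$ almost surely.

Finally, (6.3) gives $1-A(1)=\beta\eta>0$. For small $\varepsilon$ we therefore have $A(1+m\varepsilon)<1$, which is (4.2). For small $\varepsilon$ we also have $\mu(U_2)<0<\mu(-U_1)$. ∎

## 7. Numerics

We evaluate the formulas for the exponential profile. From the baseline of [11] we take $r=0.1$, $g_0=0.02$, $\sigma=0.25$, $m=2$ and $U_1=U_2=1$. We use their multiplier $0.5$ as the long-run value $\alpha_\infty$. For $\rho=0.5$ and $\lambda=0.25$, the results below hold for every $k\ge0$.

| Impact multiplier $\alpha_0$ | $z$ | $\bar u$ | $\bar\mu$ | Optimal debt ratio |
|---|---|---|---|---|
| $0.5$ to $1$ | $\infty$ | $1$ | $-0.45125$ | stable, $p^*=14.44$ |
| $1.5$ | $0.5$ | $0.4725$ | $-0.1875$ | stable, $p^*=6$ |
| $2$ | $0.25$ | $0.2225$ | $-0.0625$ | stable, $p^*=2$ |
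| $3$ | $0.125$ | $0.0975$ | $0$ | not stable |
| $3.5$ | $0.1$ | $0.0725$ | $0.0125$ | explodes almost surely |

Every row has the same long-run multiplier and the same fiscal capacity. The differences come entirely from the transitory part of the output response.

Impatience strengthens the effect. With the discount rate $\lambda=8$ used in [11], and with $\rho=1$, criterion (4.2) becomes $\alpha_0<1+0.5/7.875\approx1.063$.

## 8. Conclusions

For convex or concave profiles, and when both signs of the trend are feasible, stability of optimal debt is decided by the present-value multiplier at the rate $\lambda-m^2\sigma^2/2$. When such a profile crosses one and the resulting trend is feasible, its internal rate of return fixes both the speed of adjustment at high debt and the critical moment. For a fading multiplier, consolidating at full capacity above a threshold can then be very costly.

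Some questions remain open. The closed-form policy is for $k=0$. For $k>0$ we obtain a feedback rule only in the exponential case, and we do not prove that $\gamma$ is monotone. Theorem 4.2 leaves out the critical moment $\psi(p)=0$, and the path behavior when $k>0$ and $\mu_1=0<\bar\mu$. Hump-shaped profiles that cross one are not covered, and Theorem 6.1 shows that (4.2) does not extend to arbitrary shapes.

## Appendix. Proofs of Lemmas 3.2 and 4.1

*Proof of Lemma 3.2.* The function $K/\kappa$ is concave, nondecreasing and continuous at $0$, hence absolutely continuous. Its derivative is nonnegative and nonincreasing, and is integrable against $1+s$ by Assumption 2.2(i). These three properties pass to $f$.

Differentiating the definition of $f$, and using $A(z)=1$, gives
$$f'=z\Big(f-\frac{K'}{\kappa}\Big),\qquad f(0)=-\frac{zK(0)}{\kappa}>0 .$$
Integrating the first identity over $(0,\infty)$ and inserting the second yields $\int f=1$.

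Next, for almost every $t$,
$$\dot M_t=f(0)u_t+\int_0^\infty f'(s)u_{t-s}\,ds ,$$
which is (3.2). By the two identities above, this can be rewritten as
$$\int_{[0,\infty)}u_{t-s}\,dK(s)=\kappa M_t-\frac\kappa z\dot M_t .$$
The drift of $\log X$ is $a$ minus the left side, so (3.3) follows. ∎

*Proof of Lemma 4.1.* Let $T=(\max\{c_0,c_1\}+1)/\varepsilon$. By Remark 2.4, it suffices to treat $t=0$ with bounds that are uniform in $h$.

*High debt.* Since $J_k(u^*)\le J_k(u^\circ)$, we have $J_0(u^*)-J_0(u^\circ)\le kU/\lambda$. By (3.6), $w_s\ge e^{-mc_1-\delta(\bar u)s}$. So (3.7) gives
$$\mathbb E\int_T^{T+1}\mathcal E_s\,\varphi(D_s)\,ds\le c_Tx^{-m},$$
with $c_T$ independent of $x$ and $h$.

Let $F=\{|B_{0,T}-\bar\mu|>\varepsilon\}$. On $F$, (3.6) and the choice of $T$ imply $|D_T|>m$. The process $D$ has a deterministic Lipschitz constant. Hence, on $F$, the integral $\int_T^{T+1}\varphi(D_s)\,ds$ is at least a constant $c'>0$.

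Put $Z=\min_{[T,T+1]}\mathcal E$, so that $\mathbb E[1/Z]<\infty$. The Cauchy–Schwarz inequality yields
$$\mathbb P(F)^2\le\mathbb E[Z\mathbf 1_F]\,\mathbb E[1/Z]\le\frac{c_T}{c'}\,\mathbb E[1/Z]\,x^{-m}.$$
This proves the first assertion.

*Low debt.* Let $k>0$. Compare $u^*$ with the policy equal to $-U_1$ up to a time $t_1$ and to $\bar u$ afterwards. By (2.3) and $\delta(\bar u)>0$,
$$\mathbb E\int_0^\infty e^{-\lambda s}\big[CX_s^m+k(u_s^*+U_1)\big]ds\le c(t_1)\,x^m+\frac{kU}{\lambda}e^{-\lambda t_1}, \tag{A.1}$$
with $c(t_1)$ independent of $x$ and $h$. Since $t_1$ is arbitrary, the left side tends to $0$ as $x\downarrow0$, uniformly in $h$.

By (2.3), the event $\{|B_{0,T}-\mu_1|>\varepsilon\}$ implies $|\kappa|\int_0^T(u_s^*+U_1)\,ds>1$. Markov's inequality now gives the second assertion. ∎
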